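\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\static}{\textsc{static}\xspace}
\newcommand{\dynamic}{\textsc{dynamic}\xspace}
\newcommand{\opt}{\textsf{opt}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\surplus}{surplus}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\mst}{mst}

\begin{document}
\title{Online Network Design with Multiple Predictions\\ via Constant-Factor Online Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the cut relaxation of Steiner forest can be rounded \emph{online} with only a constant loss. Given a graph and a fractional solution that increases over time, a deterministic polynomial-time algorithm irrevocably buys edges that connect every fractionally connected pair of vertices, at $O(1)$ times the fractional cost. The result extends to all constrained forest problems defined by proper functions, including their rent-or-buy and prize-collecting versions. Thus, for these problems, the power of fractional, randomized and deterministic online algorithms agrees up to a constant factor on each individual input. Our main application is to online algorithms with $k$ predictions per request. Anand, Ge, Kumar, and Panigrahi gave a fractional covering algorithm that is $O(\log k)$-competitive against the best combination of the predictions. We obtain this ratio integrally and deterministically for all the problems above, as well as for metric facility location, and show that it is optimal.
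\end{abstract}

\section{Introduction}

Networks are usually built before their users are known. Requests for connectivity arrive one at a time, each must be served immediately, and a link that has been built cannot be returned. For the basic problems of this kind, online Steiner tree and Steiner forest, the optimal competitive ratio is $\Theta(\log m)$ for $m$ requests~\cite{IW91,BC97}. Logarithmic ratios are also known for rent-or-buy, prize-collecting and general constrained forest problems~\cite{Umb15,QUW18}. To do better, an algorithm needs information about the future, such as a machine-learned prediction of the terminals~\cite{APT22,XM22}.

Often there are several predictors, and each is reliable on only a part of the input. Anand, Ge, Kumar, and Panigrahi~\cite{AGKP22} proposed a general model for this situation. Every request comes with $k$ suggested ways of serving it. The benchmark, called \dynamic, is the cheapest solution that adopts one suggestion for each request. They proved that every online covering problem has an $O(\log k)$-competitive algorithm against \dynamic, whatever the size of the instance. However, their solution is \emph{fractional}. To build an actual network one must round it online, and a rounding loss that grows with the instance would undo the main feature of their bound.

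\paragraph{The Online Rounding Problem.}
An online rounding algorithm sees an increasing sequence of fractional solutions and must answer with an increasing sequence of integral ones. For weighted caching, randomized rounding loses only a constant~\cite{BBN12}. For set cover and the general connectivity problems of Alon \emph{et al.}~\cite{AAA06,AAA09}, the loss is logarithmic or worse. The cut relaxation of Steiner forest has integrality gap at most $2$~\cite{AKR95,GW95}, but this does not give an online rounding. A small increase of the fractional solution can change the rounded forest entirely, and an online algorithm pays for the union of all its forests. We show that a constant loss is nevertheless achievable.

\paragraph{Comparison with Prior Work on Multiple Predictions.}
Against the best \emph{single} predictor, classical techniques for combining online algorithms give a ratio of $O(k)$ deterministically and $O(\log k)$ with randomization~\cite{ABM93}. The \dynamic benchmark is stronger, since it ranges over $k^m$ combinations. For metrical task systems, the optimal ratio against a dynamic combination is $\Theta(k^2)$~\cite{ACE23}. For integral Steiner forest, the best bound against \dynamic that we know of is $O(\min\{k,\log m\})$. It is obtained by paying equally towards all $k$ suggestions or by ignoring them.

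\paragraph{Comparison with Prior Work on Online Rounding.}
The closest work is that of Lattanzi, Panigrahi, and Svensson~\cite{LPS26}, who studied online rounding for metric facility location with the same motivation (see also~\cite{ACL21}). They lose a constant for uniform opening costs and $O(\log\log\Delta)$ for general costs, where $\Delta$ is the aspect ratio. Steiner forest raises further difficulties: a request is served by a long path, and each purchase changes the distances seen by later requests. The need for rounding also arises in the posterior matching framework of Kesselheim \emph{et al.}~\cite{KMPS26}, which produces fractional solutions.

We use several classical ideas. Components with geometrically growing radii appear in Berman and Coulston~\cite{BC97}. Moats are from~\cite{AKR95,GW95}, merging components by a prize-collecting computation is in the spirit of~\cite{BHM11}, and greedy nets with varying radii are in the spirit of~\cite{MP03}. The new ingredients are a rule for buying ahead along the fractional flow, and an analysis that charges each fractional edge once in total, instead of once per distance scale.

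\paragraph{Our Contributions.}
We state the model and the results in Section~\ref{sec:framework}.
\begin{itemize}
\item[--] Our main result is a deterministic online rounding algorithm for \textbf{Steiner forest} that loses a constant factor (Section~\ref{sec:rounding}). It does not even need to see the requests.
\item[--] The same holds for \textbf{constrained forest problems with renting and penalties} (Section~\ref{sec:rent}). Consequently, every randomized online algorithm for these problems has a deterministic counterpart that is within a constant factor of it on every input.
\end{itemize}
We then return to predictions.
\begin{itemize}
\item[--] For all these problems, we give a deterministic integral algorithm that is $O(\log k)$-competitive against \dynamic. It can be made robust, and the ratio is optimal (Section~\ref{sec:predictions}).
\item[--] A simpler form of our charging argument gives a deterministic constant-factor rounding for \textbf{facility location} with arbitrary opening costs, and the tight ratio $\Theta(\log k)$ (Section~\ref{sec:facility}).
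\end{itemize}

\section{The Online Network Design Framework}\label{sec:framework}

\subsection{Problem Statement}

An undirected graph $G=(V,E)$ with costs $c_e\ge0$ is given offline. For $x\in\mathbb R_{\ge0}^E$, let $c(x)=\sum_ec_ex_e$, and let $x(X)=\sum_{e\in X}x_e$ for $X\subseteq E$. Let $\partial S$ be the set of edges with exactly one end in $S$. Two vertices are \emph{$x$-connected} if $x(\partial S)\ge1$ for every $S$ that separates them. Equivalently, there is a unit flow between them under the capacities $x$. An edge set \emph{spans} $x$ if it connects every $x$-connected pair.

A function $f:2^V\to\{0,1\}$ is \emph{proper}~\cite{GW95} if $f(V)=0$ and the sets with $f(S)=0$ are closed under complements and disjoint unions. An edge set \emph{satisfies} $f$ if it meets $\partial S$ whenever $f(S)=1$. The $j$-th online request consists of a proper function $f_j$ (given by an oracle), a rental rate $\lambda_j$, and a penalty $\pi_j$. The algorithm may \emph{buy} an edge $e$ permanently for $c_e$, or \emph{rent} it for this request for $\lambda_jc_e$. It must either satisfy $f_j$ with bought and rented edges or pay $\pi_j$. A request may also forbid renting or paying the penalty. We call this problem \emph{online network design}. It includes Steiner tree, Steiner forest, point-to-point connection, prize-collecting Steiner forest, and multicommodity rent-or-buy.

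Its relaxation, with non-negative variables and with those of forbidden options removed, is
\begin{equation}\label{eq:lp}
\min\Big\{c(x)+\sum_j\big(\lambda_jc(y_j)+\pi_jz_j\big):\ x(\partial S)+y_j(\partial S)+z_j\ge f_j(S)\quad\forall j,\ \forall S\subseteq V\Big\}.
\end{equation}
An \emph{online fractional solution} meets the constraints of request $j$ on its arrival, by choosing $y_j,z_j$ and increasing $x$.

\paragraph{The Multiple Predictions Setting.}
Following~\cite{AGKP22}, each request comes with $k\ge2$ suggestions. A suggestion is either to pay the penalty, or a set of edges to buy and a set to rent whose union satisfies $f_j$. Choosing one suggestion per request defines a solution, which pays for the union of the bought sets and for the chosen rentals and penalties. Then \dynamic is the minimum cost of such a solution, and \static is the minimum when the same index in $[k]$ is chosen for all requests. Thus $\opt\le\dynamic\le\static$.

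\subsection{Our Results}

\begin{theorem}\label{thm:main}
There is an absolute constant $\alpha$ and a deterministic polynomial-time online algorithm that, given vectors $x^1\le x^2\le\cdots$ in $\mathbb R^E_{\ge0}$, outputs edge sets $F^1\subseteq F^2\subseteq\cdots$ such that $F^t$ spans $x^t$ and $c(F^t)\le\alpha\cdot c(x^t)$ for every $t$.
\end{theorem}

The constant is large, and we have not tried to optimize it. A black-box reduction handles the general problem.

\begin{theorem}\label{thm:rent}
Any online fractional solution to \eqref{eq:lp} can be rounded online, deterministically and in polynomial time, to an integral solution of at most $4\alpha$ times its cost.
\end{theorem}

Even offline, Theorem~\ref{thm:rent} contains constant-factor approximations for multicommodity rent-or-buy and for two-stage stochastic Steiner forest with listed scenarios, first obtained in~\cite{KGR02} and~\cite{GK09}. Online, it has the following two consequences.

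\begin{corollary}\label{cor:derand}
For every randomized algorithm for online network design, there is a deterministic online algorithm whose cost on each request sequence is at most $4\alpha$ times the expected cost of the former on that sequence.
\end{corollary}

\begin{theorem}\label{thm:upper}
There is a deterministic polynomial-time algorithm for integral online network design with $k$ suggestions whose cost is $O(\log k)\cdot\dynamic$.
\end{theorem}

This ratio cannot be improved, even with randomization and against the weaker benchmark.

\begin{theorem}\label{thm:lower}
Every randomized algorithm for online Steiner tree with $k$ suggestions has competitive ratio $\Omega(\log k)$ against \static.
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:rounding}, Theorem~\ref{thm:rent} and Corollary~\ref{cor:derand} in Section~\ref{sec:rent}, and the last two theorems in Section~\ref{sec:predictions}.

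\section{Online Rounding Algorithm}\label{sec:rounding}

Nearly all the work lies in the following unit-cost statement. We deduce Theorem~\ref{thm:main} from it at the end of the section.

\begin{lemma}\label{lem:unit}
Suppose that all edges have cost $1$ and that $n$ vertices are designated as terminals. There is a deterministic polynomial-time algorithm that, as $x$ increases, maintains a growing edge set $F$ that connects all $x$-connected pairs of terminals and has size $O(x(E)+n)$.
\end{lemma}

The idea is as follows. If a terminal is $x$-connected to a far vertex, then a unit flow leaves the ball of radius $r$ around it. The ball therefore holds enough fractional cost to pay for $O(r)$ edges. But the same fractional edges can lie in balls of many radii, which leads to a logarithmic loss. To prevent this, we spend a large constant times $r$ on a subgraph that follows the flow as closely as this budget allows. Smaller balls created later stay far from this subgraph. We will show that they can reuse most of the flow only if they, together with the edges joining them, have total size much larger than $r$, and then we charge $r$ to them. Smaller balls created earlier are controlled by merging components eagerly.

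\subsection{Online Algorithm}

Fix the constants
\[
M=100,\qquad b=1000,\qquad \Lambda=b^2,\qquad \eps=10^{-9}.
\]
Let $d$ be the shortest-path distance when the edges of the current set $F$ have length $0$ and the others have length $1$. An edge \emph{lies in} a vertex set if both its ends do. A \emph{cluster} is a component of $(V,F)$ that contains a terminal. Every cluster has a \emph{rank}, which is a power of $b$ and is initially $1$. When clusters merge, the new cluster inherits the largest rank.

\paragraph{Merge Steps.}
For a connected subgraph $\Gamma$, let $\len(\Gamma)$ be its number of edges outside $F$. Let $\surplus(\Gamma)$ be the sum of the ranks of the clusters that it meets, omitting one largest rank. Buying $\Gamma$ lowers the total rank of all clusters by $\surplus(\Gamma)$. The state is \emph{sparse} if
\[
\len(\Gamma)\ge\Lambda\cdot\surplus(\Gamma)\quad\text{for every connected subgraph }\Gamma.
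\]

\begin{lemma}\label{lem:gw}
In polynomial time, we can either certify that the state is sparse or find a connected subgraph $\Gamma$ with $\len(\Gamma)<2\Lambda\cdot\surplus(\Gamma)$.
\end{lemma}
\begin{proof}
Given a root and vertex prizes $\pi$, the prize-collecting algorithm of Goemans and Williamson~\cite{GW95} finds a rooted tree $\Gamma$ such that
\[
\len(\Gamma)+2\pi(V\setminus\Gamma)\le2\big(\len(\Gamma^*)+\pi(V\setminus\Gamma^*)\big)
\]
for every rooted tree $\Gamma^*$ (see~\cite{CRW04} for this form of the guarantee). In particular, if some $\Gamma^*$ has $\len(\Gamma^*)<\pi(\Gamma^*)$, then $\len(\Gamma)<2\pi(\Gamma)$.

Contract $F$ and try each cluster $A_0$ as the root. Give prize $\Lambda\rank(A)$ to every cluster $A\ne A_0$ with $\rank(A)\le\rank(A_0)$, and prize $0$ to all other vertices. Every rooted tree has prize at most $\Lambda$ times its surplus, with equality if $A_0$ has the largest rank in it. So if the state is not sparse, one of these runs returns the required subgraph.
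\end{proof}

A \emph{merge step} buys the subgraph returned by Lemma~\ref{lem:gw}. We call the edges added to $F$ in merge steps \emph{links}.

\paragraph{Growth Steps.}
Suppose that the state is sparse and that two $x$-connected terminals $u,u'$ are in different clusters. Name them so that the cluster of $u$ has the smaller (or equal) rank, and let $r$ be $b$ times this rank. Applying sparsity to shortest paths shows that
\begin{equation}\label{eq:isolation}
\text{every other cluster of rank at least $r/b$ is at distance at least $br$ from $u$.}
\end{equation}
The step \emph{creates the ball} $B=\{p:d(u,p)\le r\}$, of \emph{radius} $r$.

Decompose a unit $u$--$u'$ flow under the capacities $x$ into at most $|E|$ simple paths. Cut each path at its first vertex at distance $r/2$ from $u$, which exists by \eqref{eq:isolation}. Let $Q$ be a random truncated path drawn according to the flow values, so that $\Pr[e\in Q]\le x_e$. The algorithm uses only the distribution of $Q$ and never samples it. Call a cluster \emph{low} if its rank is at most $r/b$; the cluster of $u$ is low. For $\delta\in\{1,2,4,\dots\}$, define
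\begin{align*}
g(p)&=\min\{\rho\ge0:\Pr[d(p,Q)\le\rho]\ge\eps\},\\
h(p)&=\max_{A\text{ low}}\ \max\{0,\,M\rank(A)-d(p,A)\},\\
\sigma_\delta(p)&=\max\{g(p),h(p),\delta\}.
\end{align*}
On the component of $G$ containing $u$, these functions are integer-valued and $1$-Lipschitz for $d$, and $g(p)\le d(p,u)$. We think of $\sigma_\delta(p)$ as the accuracy with which we follow the flow near $p$.

Scan the vertices $p$ with $d(u,p)\le r/2$ in non-decreasing order of $\sigma_\delta$. Put $p$ in the \emph{net} $N_\delta$ if its distance from every earlier net point exceeds $8\sigma_\delta(p)$. Let $T_\delta$ be the union of a shortest path from $u$ to $N_\delta$ and of shortest paths realizing a minimum spanning tree of $(N_\delta,d)$. Then $T_\delta$ is connected, lies in $B$, and has $\len(T_\delta)\le r/2+\mst(N_\delta)$. Moreover,
\begin{align}
d(z,z')&>8\max\{\sigma_\delta(z),\sigma_\delta(z')\}&&\text{for distinct }z,z'\in N_\delta,\label{eq:packing}\\
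d(p,T_\delta)&\le8\sigma_\delta(p)&&\text{whenever }d(u,p)\le r/2.\label{eq:covering}
\end{align}
The step buys $T=T_\delta$ for the smallest $\delta$ with $\len(T_\delta)\le r/\eps$. Such a $\delta$ exists because $N_\delta$ is a single point when $\delta\ge r$. By \eqref{eq:isolation}, $T$ meets only low clusters. The resulting cluster receives rank $r$.

\begin{algorithm}[ht]
\caption{Online Rounding Algorithm (unit costs)}\label{alg:round}
\textbf{Offline:} Set $F=\emptyset$. Each terminal is a cluster of rank $1$.\\
\textbf{Online:} After each increase of $x$, \textbf{repeat}:\\
\hspace*{15pt}Perform merge steps until the state is certified to be sparse.\\
\hspace*{15pt}\textbf{if} $F$ connects all $x$-connected pairs of terminals, \textbf{stop}.\\
\hspace*{15pt}\textbf{else} perform a growth step for a pair that is not connected.
\end{algorithm}

Each merge step reduces the number of clusters. Each growth step multiplies the rank of some terminal's cluster by $b$, and $br\le d(u,u')\le|E|$. Hence Algorithm~\ref{alg:round} makes polynomially many steps in total and always restores the required connectivity. It remains to bound $|F|$.

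\subsection{Analysis}

Stop the input at any time, and let $x$ now denote the last vector. Number the growth steps in order. For step $i$ we write $u_i,r_i,B_i,T_i$, and we let $F_i,d_i$ be the edge set and the distance just before $T_i$ is bought. A ball is a fixed set of vertices, and it does not change when $d$ later decreases. We compare balls by their radii. By \eqref{eq:isolation},
\begin{equation}\label{eq:far}
d_j(u_j,T_i)\ge br_j\qquad\text{whenever } i<j\text{ and }r_i\ge r_j.
\end{equation}

A \emph{chain} is a sequence of balls, in order of creation, in which consecutive balls intersect.

\begin{lemma}\label{lem:chain}
A chain has only one ball of its largest radius $r$, and its radii sum to at most $2r$. In particular, balls of equal radius are disjoint.
\end{lemma}
\begin{proof}
We use induction on $r$. Suppose that $B_i$ and $B_j$, $i<j$, both have radius $r$ and that all balls between them in the chain are smaller. The radii of the latter sum to at most $2r/b$ by induction. Distances only decrease with time, so $d_j(u_i,u_j)\le2r+4r/b$. Since $u_i\in T_i$, this contradicts \eqref{eq:far}. So there is one ball of radius $r$. Applying induction to the parts before and after it bounds the sum by $r+4r/b\le2r$.
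\end{proof}

The \emph{$\theta$-halo} of a cluster $A$ is the set $\{p:d(p,A)\le\theta\rank(A)\}$. Sparsity implies that halos cannot cover much of a long path.

\begin{lemma}\label{lem:halo}
In a sparse state, let $\theta\in\{1,M\}$ and take any collection of clusters of rank at most $a$. Let $d'$ be obtained from $d$ by giving length $0$ to every edge that lies in the $\theta$-halo of one of them. Then $d'(p,q)\ge(1-2\theta/\Lambda)\,d(p,q)-2\theta a$ for all $p,q$.
\end{lemma}
\begin{proof}
Follow a $d'$-shortest path from $p$ to $q$. Whenever its next edge lies in the halo of a cluster $A$ of the collection, make a detour through $A$ to the last vertex of the path in that halo. Each cluster is used at most once. If the ranks of the used clusters sum to $\Sigma$, the resulting walk has $d$-length $L\le d'(p,q)+2\theta\Sigma$. Its surplus is at least $\Sigma-a$, so $\Sigma\le L/\Lambda+a$. Thus $d'(p,q)\ge(1-2\theta/\Lambda)L-2\theta a$, and $L\ge d(p,q)$.
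\end{proof}

We now set up the charging scheme. The \emph{private edges} of $B_i$ are those that lie in $B_i$ but in no smaller ball, whether earlier or later. Call this set $U_i$. By Lemma~\ref{lem:chain}, the sets $U_i$ are pairwise disjoint.

An \emph{item} is a ball, whose weight is its radius, or a link, whose weight is $1$. The \emph{parent} of an item is the smallest ball that contains it and was created before it. If such a ball exists, it is unique by Lemma~\ref{lem:chain}. Let $W_i$ be the total weight of the children of $B_i$. Our goal is to prove
\begin{equation}\label{eq:goal}
r_i/40\le x(U_i)+2\eps W_i.
\end{equation}

Fix $i$ and drop it from the notation. Until \eqref{eq:goal} is proved, $F$, $d$, $g$, $h$, clusters and halos all refer to the start of step $i$. For a vertex set $Z$, let $W(Z)$ be the total weight of the children of $B$ that are contained in $Z$.

For a non-empty vertex set $S$ and an integer $s\ge1$, let
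\[
Z=\{p:0<d(p,S)<s\},\qquad \bar Z=\{p:d(p,S)\le s\}.
\]
A \emph{crossing} of $(S,s)$ is a simple path whose ends are at distances $0$ and $s$ from $S$ and whose internal vertices are in $Z$. We call $(S,s)$ \emph{admissible} if $\bar Z\subseteq B$ and every $p\in\bar Z$ has $d(p,T)\le18s$ and $h(p)\le3s$. The next lemma is the only place where we need to look at the other steps of the algorithm.

\begin{lemma}\label{lem:crossing}
If $(S,s)$ is admissible, then each of its crossings has at least $s/2-2W(Z)$ edges in $U$.
\end{lemma}
\begin{proof}
Let $I=\{p:d(p,S)=0\}$ and $O=\{p:d(p,S)\ge s\}$, so that $V\setminus Z=I\cup O$. For $X\supseteq F$, the \emph{$X$-distance} gives length $0$ to the edges of $X$ and length $1$ to the others. Let $\gap(X)$ be the $X$-distance between $I$ and $O$. Adding to $X$ all edges that lie in a set of $X$-diameter $D$ lowers the gap by at most $D$. We enlarge $X$ in stages.

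\emph{Earlier balls.} If the $1$-halo of a low cluster $A$ contains a vertex $p\in\bar Z$, then $(M-1)\rank(A)\le h(p)\le3s$, so $\rank(A)\le s/33$. Let $X_0$ consist of $F$ and all edges that lie in one of these halos. By Lemma~\ref{lem:halo},
\[
\gap(X_0)\ge(1-2/\Lambda)s-2s/33\ge0.9s.
\]
Consider a ball $B_\ell$ with $\ell<i$ and $r_\ell<r$ that meets $\bar Z$. The cluster containing $u_\ell$ has rank at least $r_\ell$, so its $1$-halo contains $B_\ell$. This cluster is within distance $2r$ of $u$, so it is low by \eqref{eq:isolation}. Hence every edge that lies in $B_\ell$ is in $X_0$.

\emph{Later balls.} Call $B_j$ \emph{late} if $j>i$, $r_j<r$, and $B_j$ meets $\bar Z$. For such a ball, \eqref{eq:far} gives $br_j\le d_j(u_j,T)\le r_j+18s$. So the largest radius $\rho$ of a late ball is at most $s/55$. We set $\rho=0$ if there are no late balls.

Let $X_1$ consist of $X_0$ and the links that lie in $Z$ and are children of $B$. We claim:
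\begin{quote}
$(*)$ If $B_j$ is late and $e\in F_j$ lies in $B_j\cap Z$, then $e\in X_1$ or $e$ lies in a late ball created before $B_j$.
\end{quote}
This is clear if $e\in F$. Suppose that $e$ was bought as part of $T_\ell$, where $i\le\ell<j$. Then $T_\ell$ meets $B_j$, so $r_\ell<r_j$ by \eqref{eq:far}. Thus $B_\ell$ is a late ball containing $e$. In the remaining case, $e$ is a link bought after step $i$. Since $e$ lies in $B$, its parent is $B$ or a smaller ball, and it was created before $B_j$. If the parent is $B$, then $e\in X_1$. If it precedes $B$, then $e\in X_0$. Otherwise it is late. This proves $(*)$.

Classify the late balls in order of creation. A late ball is \emph{outer} if it is not contained in $Z$ or if it meets an earlier outer ball. Otherwise it is \emph{inner}.

\emph{Inner balls.} Starting from $X_1$, add the edges that lie in each inner ball $B_j$, in order of creation. Every earlier late ball that meets $B_j$ is inner, so its edges have already been added. If the parent of $B_j$ is not $B$, then it is a smaller ball that either precedes $B$ or is an earlier late ball. In both cases nothing new is added. If the parent is $B$, then $r_j$ is counted in $W(Z)$. By $(*)$, all edges of $F_j$ that lie in $B_j$ have already been added. The $d_j$-shortest paths from $u_j$ to the vertices of $B_j$ stay in $B_j$, so the current diameter of $B_j$ is at most $2r_j$, and the gap drops by at most $2r_j$. Each link in $X_1\setminus X_0$ lowers the gap by at most its weight. Hence the final set $X_2$ satisfies
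\[
\gamma:=\gap(X_2)\ge0.9s-2W(Z).
\]

\emph{Outer balls.} For an outer ball $B_j$, let $L_j$ be the largest sum of radii of a chain of outer balls that ends with $B_j$. We show by induction that every $p\in B_j$ is within $X_2$-distance $3L_j$ of $I\cup O$. The ball $B_j$ contains a vertex that is outside $Z$ or in an earlier outer ball. Walk to it from $p$ through $u_j$, staying in $B_j$ and using at most $2r_j$ edges outside $F_j$, and stop at the first such vertex. Every edge of the walk but the last lies in $Z$ and in no earlier outer ball. By $(*)$, those among them that are in $F_j$ are in $X_2$. So the walk has $X_2$-length at most $2r_j+1\le3r_j$. It ends in $I\cup O$ or in an earlier outer ball that meets $B_j$, which completes the induction. By Lemma~\ref{lem:chain}, $3L_j\le6\rho$.

\emph{Counting.} Let $\psi(p)$ be the $X_2$-distance from $I$ to $p$. Every vertex of an outer ball has $\psi\le6\rho$ or $\psi\ge\gamma-6\rho$. For each integer $0\le t<\gamma$, a crossing has an edge whose ends have $\psi$-values $t$ and $t+1$. These edges are distinct and are not in $X_2$. At most $12\rho+1\le13\rho$ of them lie in outer balls if $\rho>0$, and none do if $\rho=0$. The others lie in $\bar Z\subseteq B$ and in no smaller ball, so they are private. Their number is at least $\gamma-13\rho\ge s/2-2W(Z)$.
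\end{proof}

We now prove \eqref{eq:goal}, according to the value of $\delta$ chosen in the growth step. If $\delta>1$, the next finer net was too expensive to connect. This yields many disjoint regions, each crossed by an $\eps$ fraction of the flow.

\begin{lemma}\label{lem:coarse}
If $\delta>1$, then $x(U)\ge r/32-2\eps W$.
\end{lemma}
\begin{proof}
Let $N=N_{\delta/2}$ and $\sigma=\sigma_{\delta/2}$. By the choice of $\delta$, we have $\mst(N)\ge r/\eps-r/2\ge r/(2\eps)$.

For $s\in\{1,2,4,\dots\}$, join two points of $N$ if their distance is at most $4s$, and call the resulting components \emph{$s$-classes}. A class is \emph{live} if all its points have $\sigma\le s$. Let $m_s$ be the number of edges of the minimum spanning tree with length in $(4s,8s]$. All its edges are longer than $8$ by \eqref{eq:packing}, so $\mst(N)\le8\sum_ssm_s$.

These $m_s$ edges form a forest on the $s$-classes. Every point in a class incident to one of them has another net point within distance $8s$, so the class is live by \eqref{eq:packing}. Hence, if $m_s>0$, there are at least $m_s+1$ live classes. In this case we also have $4s<r$, since $N$ has diameter at most $r$. At most one $s$-class is within distance $2s$ of $u$. Choose $m_s$ live classes $K$ with $d(u,K)>2s$, and call each pair $(K,s)$ a \emph{moat}. Then
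\[
\sum_{\text{moats }(K,s)}s\ \ge\ \frac{r}{16\eps}.
\]

For a moat, let $S=\{p:d(p,K)\le s\}$. Then $Z=\{p:s<d(p,K)<2s\}$, and each $p\in\bar Z$ is within $2s$ of some $z\in K$. Therefore $d(u,p)\le r/2+2s\le r$ and $h(p)\le h(z)+2s\le3s$. Also, $d(p,T)\le2s+8\sigma_\delta(z)\le18s$, by \eqref{eq:covering} and $\sigma_\delta\le2\sigma$. So $(S,s)$ is admissible.

For $p\in\bar Z$, the only $s$-class within $2s$ of $p$ is $K$, and so $d(p,K)=d(p,N)$. It follows that the sets $Z$ of different moats are disjoint. Similarly, for an edge of a crossing, the average of $d(\cdot,N)$ over its two ends is strictly between $s$ and $2s$. So crossings of different moats are edge-disjoint.

Each $z\in K$ has $g(z)\le s$. Thus, with probability at least $\eps$, the path $Q$ reaches $S$. It then contains a crossing, because it starts at distance more than $2s$ from $K$. By Lemma~\ref{lem:crossing},
\[
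x(U)\ge\mathbb E|Q\cap U|\ge\eps\sum_{\text{moats}}\big(s/2-2W(Z)\big)\ge r/32-2\eps W.\qedhere
\]
\end{proof}

If $\delta=1$, then outside the halos, $T$ passes close to every place where an $\eps$ fraction of the flow is concentrated. Each child can then interfere with only an $\eps$ fraction of the flow.

\begin{lemma}\label{lem:fine}
If $\delta=1$, then $x(U)\ge r/40-2\eps W$.
\end{lemma}
\begin{proof}
Fix an outcome of $Q$, and let $P$ be the set of its vertices $z$ with $h(z)=0$. For $z\in P$, we have $\sigma_1(z)=\max\{g(z),1\}$. Let $s_z=\lceil\sigma_1(z)/2\rceil$, and let $Z_z,\bar Z_z$ be the sets of the pair $(\{z\},s_z)$. Since $h(u)>0$, we have $d(u,z)\ge1$, and so $s_z\le\sigma_1(z)\le d(u,z)\le r/2$. Thus $Q$ contains a crossing of this pair, and $\bar Z_z\subseteq B$. Each $p\in\bar Z_z$ has $h(p)\le s_z$ and $d(p,T)\le s_z+8\sigma_1(z)\le17s_z$. So the pair is admissible.

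Scan $P$ in non-increasing order of $s_z$, and keep $z$ if $\bar Z_z$ is disjoint from the sets of the vertices already kept. Let $P'$ be the set of kept vertices. Every vertex of $P$ is within distance $2s_z$ of some $z\in P'$.

Apply Lemma~\ref{lem:halo} to the $M$-halos of all low clusters. The $d'$-distance between the ends of $Q$ is at least $(1-2M/\Lambda)r/2-2Mr/b\ge r/4$. An edge with an end where $h>0$ lies in one of these halos. So every edge of $Q$ with positive $d'$-length has both ends in $P$, and $d'(u,\cdot)$ takes at least $r/4$ distinct values on $P$. It takes at most $4s_z+1\le5s_z$ values on the vertices within distance $2s_z$ of $z$. Therefore $\sum_{z\in P'}s_z\ge r/20$, and Lemma~\ref{lem:crossing} gives
\begin{equation}\label{eq:path}
|Q\cap U|\ge r/40-2\sum_{z\in P'}W(Z_z).
\end{equation}

If $q\in Z_z$, then $1\le d(q,z)<\sigma_1(z)/2$. This forces $\sigma_1(z)=g(z)$, and hence
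\[
g(q)\ge g(z)-d(q,z)>d(q,z)\ge d(q,Q).
\]
For any fixed $q$, the event $d(q,Q)<g(q)$ has probability less than $\eps$, by the definition of $g$. The algorithm is deterministic, so $U$ and the children of $B$ do not depend on the outcome of $Q$. Fixing one vertex $q$ in each child shows that the child contributes to the sum in \eqref{eq:path} with probability less than $\eps$. It contributes at most once, as the sets $Z_z$, $z\in P'$, are disjoint. The lemma follows by taking expectations in \eqref{eq:path}.
\end{proof}

Lemmas~\ref{lem:coarse} and~\ref{lem:fine} prove \eqref{eq:goal}. We now sum over the growth steps.

\begin{proof}[Proof of Lemma~\ref{lem:unit}]
Let $R=\sum_ir_i$. The total rank starts at $n$ and rises by at most $r_i$ in growth step $i$. A merge step buys at most $2\Lambda$ links for each unit by which it lowers the total rank. So there are at most $2\Lambda(n+R)$ links. Each item has at most one parent, so $\sum_iW_i\le R+2\Lambda(n+R)$. Since the sets $U_i$ are disjoint, \eqref{eq:goal} gives
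\[
\frac R{40}\le x(E)+2\eps(1+2\Lambda)(R+n)\le x(E)+\frac{R+n}{80}.
\]
Thus $R\le80\,x(E)+n$, and $|F|\le R/\eps+2\Lambda(n+R)=O(x(E)+n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Discard isolated vertices, so that $|V|\le2|E|$. Buy all edges of cost zero; they span $x$ as long as $c(x)=0$. After that, let $D$ be the least integer power of $2$ with $D\ge c(x)$. Whenever $D$ changes, start a fresh copy of Algorithm~\ref{alg:round} on the following graph. Delete the edges with $c_e>2D$, and replace each remaining edge $e$ by a path of $\lfloor|E|c_e/D\rfloor+1$ unit edges. The original vertices are the terminals, and each edge of the path of $e$ has the current value of $\min\{1,2x_e\}$. Buy $e$ when the copy has bought its whole path.

The new graph has $O(|E|^2)$ edges. The deleted edges have total $x$-value at most $1/2$, so $x$-connected vertices remain connected under the new values. The bought edges therefore span $x$. The new values sum to at most $2|E|c(x)/D+|E|\le3|E|$. By Lemma~\ref{lem:unit}, the copy buys $O(|E|)$ unit edges, and each accounts for an original cost of at most $D/|E|$. So the copy costs $O(D)$. Summing over the powers of $2$ used so far gives $O(c(x))$.
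\end{proof}

\section{Network Design with Renting and Penalties}\label{sec:rent}

Proper functions reduce to pairwise connectivity by a standard Gomory--Hu tree argument (see~\cite{GGW98}).

\begin{lemma}\label{lem:proper}
If $f$ is proper, $x(\partial S)\ge f(S)$ for all $S$, and $F$ spans $x$, then $F$ satisfies $f$. Moreover, the constraints of a request in \eqref{eq:lp} can be separated in polynomial time.
\end{lemma}
\begin{proof}
Take a Gomory--Hu tree of $x$ and a threshold $\tau$. Delete the tree edges of weight less than $\tau$, and suppose that $f$ vanishes on the cuts defined by these edges. The complement of each remaining component is a disjoint union of sides of such cuts. So $f$ vanishes on each component, and hence on each union of components.

For $\tau=1$, the vertices of each component are pairwise $x$-connected. So a set $S$ with $F\cap\partial S=\emptyset$ is a union of components, and $f(S)=0$. For separation, use the tree of $x+y_j$ and $\tau=1-z_j$. A set whose cut has value less than $\tau$ is a union of components. So if any constraint is violated, then the constraint of some tree edge is violated.
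\end{proof}

To decide whether to rent, we ask the rounding algorithm what it would buy.

\begin{proof}[Proof of Theorem~\ref{thm:rent}]
Keep a vector $w$, initially $0$. On request $j$, feed $2(x+w)$ to the algorithm of Theorem~\ref{thm:main} and buy its new edges. If $z_j\ge1/2$, pay the penalty, which is at most $2\pi_jz_j$. Otherwise, tentatively feed it $2(x+w+y_j)$, and let $H$ be the set of edges that it adds. By Lemma~\ref{lem:proper}, $H$ and the bought edges together satisfy $f_j$. If $y_j=0$, there is nothing more to do. Otherwise, there are two cases:
\begin{itemize}
\item If $c(H)\le4\alpha\,c(y_j)$, rent $H$ for at most $4\alpha\lambda_jc(y_j)$, and undo the tentative step.
\item If $c(H)>4\alpha\,c(y_j)$, buy $H$, keep the tentative step, and add $y_j$ to $w$.
\end{itemize}
The steps that are kept form a run on a non-decreasing sequence. So the buying cost $C$ is at most $2\alpha(c(x)+c(w))$. The second case ensures that $4\alpha\,c(w)\le C$, and therefore $C\le4\alpha\,c(x)$.
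\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:derand}]
Let $x_e$, $y_{je}$ and $z_j$ be the probabilities that the randomized algorithm has bought $e$, rents $e$ for request $j$, and pays $\pi_j$. They are determined by the requests so far, and they form an online fractional solution whose cost is the expected cost of the algorithm. Apply Theorem~\ref{thm:rent}. (The resulting algorithm is efficient whenever these probabilities can be computed efficiently.)
\end{proof}

\section{Network Design with Multiple Predictions}\label{sec:predictions}

The fractional step is the $0/1$ case of the main theorem of~\cite{AGKP22}. Since \eqref{eq:lp} has exponentially many constraints, we include a discrete version of their argument that also bounds the running time.

Consider variables $\xi_a\ge0$ with costs $w_a$, and requests that consist of constraints of the form $\sum_{a\in C}\xi_a\ge1$. A suggestion is a set of variables that meets every constraint of its request. Here \dynamic is the minimum cost of a set of variables that contains a suggestion for every request.

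\begin{lemma}[Anand \emph{et al.}~\cite{AGKP22}]\label{lem:frac}
Given a separation oracle, an online fractional solution of cost at most $2\log_2(2k+2)\cdot\dynamic$ can be maintained deterministically in polynomial time.
\end{lemma}
\begin{proof}
Variables start at $0$, or at $1$ if their cost is zero. While a constraint is violated, pick one of its variables from each suggestion. Let $J$ be the set of picked variables and $w_{\min}$ their least cost. Increase each $\xi_a$, $a\in J$, by $(w_{\min}/w_a)(\xi_a+1/k)$. This costs at most $2w_{\min}$.

Let $\phi=\sum_aw_a\log_2(1+k\xi_a)$, summed over the benchmark's variables. One of these variables is in $J$, so $\phi$ rises by at least $w_a\log_2(1+w_{\min}/w_a)\ge w_{\min}$. Only variables below $1$ are increased, so $1+k\xi_a\le2k+2$ always. This bounds $\phi$ and hence the cost. Each iteration doubles $1+k\xi_a$ for some $a$, so there are at most $\log_2(2k+2)$ iterations per variable.
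\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:frac} to \eqref{eq:lp}, separating by Lemma~\ref{lem:proper}, and round by Theorem~\ref{thm:rent}.
\end{proof}

\subsection{Robust Algorithm for Online Network Design}

As in~\cite{AGKP22}, a second application of the theorem protects against bad predictions.

\begin{theorem}
If a class of instances has a $\beta$-competitive algorithm without predictions, then it has an integral algorithm with $k$ suggestions whose cost is $O(\min\{\log k\cdot\dynamic,\ \beta\cdot\opt\})$.
\end{theorem}
\begin{proof}
Simulate the $\beta$-competitive algorithm and that of Theorem~\ref{thm:upper}. Give their current solutions as the two suggestions to another copy of the algorithm of Theorem~\ref{thm:upper}.
\end{proof}

For Steiner forest with $m$ pairs, one can take $\beta=O(\log m)$~\cite{BC97}.

\subsection{Lower Bound for Online Steiner Tree}

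\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the diamond graph of Imase and Waxman~\cite{IW91}, with one random bit per level. Let $L=\lfloor\log_2k\rfloor$. Start from an edge of cost $1$, one end of which is the root. For $i=1,\dots,L$, replace each edge by a \emph{level-$i$ diamond}: two parallel paths, called sides $0$ and $1$, each with two edges of cost $2^{-i}$. For $\omega\in\{0,1\}^L$, let $P_\omega$ be the end-to-end path of cost $1$ that takes side $\omega_i$ in every level-$i$ diamond on its way. There is one predictor for each $\omega$. It suggests $P_\omega$ if the requested terminal is on that path, and all of $E$ otherwise.

Draw $\omega$ uniformly. In phase $i=1,\dots,L-1$, request the $2^{i-1}$ midpoints of the level-$i$ sides on $P_\omega$. Then $\static\le1$. To connect such a midpoint to the root, a deterministic algorithm must traverse a side of one of the two level-$(i+1)$ diamonds at that midpoint. So it owns edges of total cost at least $2^{-i}$ in that side. The input so far is independent of $\omega_{i+1}$, so $P_\omega$ avoids that side with probability $1/2$. The avoided sides of the diamonds along $P_\omega$ are edge-disjoint. Hence the expected cost is at least $(L-1)/4$, and Yao's principle completes the proof.
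\end{proof}

\section{Online Facility Location}\label{sec:facility}

In this problem, a finite set of sites with opening costs $o_i$ is given in a metric space $d$. Each arriving client must be assigned to an open site, and it pays the distance. In the predictions setting, it comes with $k$ suggested sites. A fractional solution has non-decreasing openings $y_i$ and assigns each client fractionally on arrival. We write $B(p,\rho)$ for a closed ball. The charging scheme of Section~\ref{sec:rounding} takes a simple form here.

\begin{lemma}\label{lem:marks}
Let $\mu$ be a non-decreasing weight on the sites, with total $|\mu|$. Suppose that queries $(p,\rho)$ with $\mu(B(p,\rho))\ge1$ arrive online. We can irrevocably mark at most $8|\mu|$ points so that, after each query, there is a mark within $9\rho$ of $p$.
\end{lemma}
\begin{proof}
Call a query an \emph{event} if no such mark exists on its arrival. At an event, choose a weight $\nu\le\mu$ of total $1$ on $B(p,\rho)$. Among the balls centered at sites with $\nu$-weight more than $1/2$, take one of least radius. Mark its center and $p$.

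Let the parent of event $j$ be the latest earlier event $i$ with $d(p_i,p_j)\le2\rho_i$, if there is one. Then $9\rho_j<2\rho_i$, so $B(p_j,3\rho_j)\subseteq B(p_i,3\rho_i)$. Moreover, $\nu_i(B(p_j,3\rho_j))\le1/2$. Otherwise, the ball chosen at event $i$ would have radius at most $6\rho_j$ and would meet $B(p_j,3\rho_j)$, so its center would be a mark within $9\rho_j$ of $p_j$.

Suppose that a site $q\in B(p_i,\rho_i)$ is in $B(p_j,3\rho_j)$ for some event $j>i$, and take the least such $j$. Then $9\rho_j<d(p_i,p_j)\le\rho_i+3\rho_j$, which gives $d(p_i,p_j)\le2\rho_i$. So the parent of $j$ is $i$ or a later event, and the minimality of $j$ rules out the latter. Therefore an event with at most one child has weight at least $1/2$ on sites that are in its ball and in the ball of no later event. These sets of sites are disjoint, so there are at most $2|\mu|$ such events. In a forest, at least half of the nodes have at most one child. So there are at most $4|\mu|$ events, each with two marks.
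\end{proof}

\begin{theorem}
Every online fractional solution for metric facility location can be rounded online and deterministically at a loss of a factor $64$. With $k$ suggestions, there is a deterministic integral algorithm of cost $O(\log k)\cdot\dynamic$, and every randomized algorithm has ratio $\Omega(\log k)$ against \static.
\end{theorem}
\begin{proof}
Open all sites of cost zero. For each integer $a$, run a copy of Lemma~\ref{lem:marks} with weight $2y_i$ on the sites with $o_i\ge2^a$. For each mark of this copy, open the nearest site of cost less than $2^{a+1}$. The opening cost is at most $\sum_a2^{a+1}\cdot16\sum_{i:o_i\ge2^a}y_i\le64\sum_io_iy_i$.

For a client at $p$, let $\rho$ be the least radius with $y(B(p,\rho))\ge1/2$. Its fractional connection cost is at least $\rho/2$. If the ball contains a site of cost zero, use it. Otherwise, let its cheapest site have cost in $[2^a,2^{a+1})$, and send the query $(p,\rho)$ to copy $a$. Afterwards some mark is within $9\rho$ of $p$, and the site opened for that mark is within $10\rho$ of it. So the client pays at most $19\rho$. This proves the first claim.

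For the second, order the sites by their distances $d_1\le\dots\le d_n$ from the client, and let $d_0=0$. Introduce variables $z_\ell$ of cost $d_{\ell+1}-d_\ell$ for $0\le\ell<n$. Impose $y_1+\dots+y_\ell+z_\ell\ge1$ for these $\ell$, and $y_1+\dots+y_n\ge1$. The cost of these variables is at least the fractional connection cost. Suggesting site $i$ means suggesting $\{y_i,z_0,\dots,z_{i-1}\}$, so Lemma~\ref{lem:frac} applies, and we round its output.

For the lower bound, we adapt the tree of Fotakis~\cite{Fot08}. Take a complete binary tree of depth $L=\lfloor\log_2k\rfloor\ge2$, in which a node of depth $i<L$ is at distance $L^{-i}$ from the leaves below it. The leaves are the sites, each of cost $1$, and each is always suggested by its own predictor. Choose a uniformly random root-to-leaf path $v_0,\dots,v_L$. In phase $i=1,\dots,L-1$, place $L^{i-1}$ clients at $v_i$. Then $\static\le2$. In phase $i$, a deterministic algorithm either pays at least $1$ for connections or ends with an open site below $v_i$. With probability $1/2$, that site is not below $v_{i+1}$. So its expected cost is at least $(L-1)/2$, and Yao's principle applies.
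\end{proof}

\section{Future Directions}

We showed that, up to a constant factor, an online algorithm for a constrained forest problem only has to solve the relaxation. The constant in our proof is very large, and it would be interesting to know how close one can get to the offline factor of $2$. Our guarantee is on cumulative cost. A randomized rounding whose expected cost in each step is proportional to the fractional cost of that step would also handle prices that rise over time. Finally, we do not know whether survivable network design, whose relaxation also has a constant integrality gap, admits constant-factor online rounding.

\end{document}
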